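# Equilibria with Riders in Mixed-Autonomy Traffic Networks with Customer Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the existence theorem of Hou, Wang, Li and Pang for a congested network shared by solo drivers and mixed ride-hailing fleets. We show that their nonlinear complementarity problem (NCP) is always solved by a state in which everybody drives alone, and that their variational inequality (VI) is not equivalent to it. We then use a different VI, assuming continuous nonnegative waiting times and continuous path costs no smaller than their nonnegative free-flow values. There is always an equilibrium in which no fleet with spare capacity withholds a ride that a traveler prefers. There is also a solution of the NCP in which each fleet exhausts a capacity, meets a prescribed quota, or has a vehicle price at an explicit floor. For positive capacities, an explicit margin governs which fleets can operate at low ridership. If it is positive at the all-solo states, every sufficiently small volume of that fleet occurs in a solution of the NCP. With constant travel and waiting times and ample capacity, the existence of a solution with riders is decidable in polynomial time for one fleet and NP-complete for two. Our equilibria assign shortest-path times to unused trips as well as used ones.

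## 1. Introduction

Ride-hailing companies are beginning to run autonomous vehicles (AVs) alongside human-driven vehicles (HVs), on roads shared with solo-driving vehicles (SVs). Equilibrium models are used to predict how many travelers these fleets attract and how much congestion they add. Hou et al. (2025) proposed such a model, the **Mixed-Autonomy General Equilibrium with Customer Waiting Functions (MAGE-CW)**. Their main result, Theorem 5, asserts that the NCP describing its variational equilibria is equivalent to a VI. It also asserts that this VI is solvable when the model functions are continuous, the path costs are weakly positive, and the fleet sizes are positive.

Existence alone says little in this model. A company can dispatch only vehicles that have dropped off a customer, and a traveler can request only a vehicle that has been dispatched. If nobody rides, neither side can change this alone. The Wardrop equilibrium of solo drivers is therefore always an equilibrium, and it solves the NCP however attractive the fleets are. The VI of Hou et al. does not remedy this: on a two-node network, none of its solutions is an equilibrium (Proposition 2).

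Our aim is an existence theory that says when people ride. The results hold under assumption (H) of Section 3 and concern *regular* equilibria, in which unused trips also receive their shortest-path times.

- **Existence:** without weak positivity or positive fleet sizes, we obtain a normalized equilibrium for every positive Rosen weight, every choice of quotas and every choice of service regions. Each unconstrained fleet has a vehicle price at its floor (Theorem 4(A)). We also obtain a MAGE-CW equilibrium in which only exhausted capacity can deny a traveler a better mode (Theorem 4(B)).

- **Ridership threshold:** suppose capacities are positive. Fleets with a positive margin at the all-solo states can simultaneously carry any sufficiently small volumes. Fleets whose margins there are all negative are idle at low ridership (Theorem 4(C)). If the all-solo travel and waiting times are unique, only a zero margin is left undecided.

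- **Complexity:** with constant times and ample capacity, the margin decides exactly whether a single fleet can have riders in a variational equilibrium. For one company with an AV fleet and an HV fleet, the same question is NP-complete (Theorem 7).

Section 2 discusses earlier work, and Sections 3 and 4 recall the model. Section 5 states the main theorem, Section 6 treats constant times, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Related Work

### 2.1. Ride-Hailing Network Equilibria

Ban et al. (2019) coupled company dispatch, mode choice and congestion, and proved existence under a restriction on fleet sizes. Pang et al. (2024) added queue-based waiting. Hou et al. (2025), the closest work, introduced mixed fleets and general waiting functions and dropped the fleet restriction. The model below is theirs, and normalized equilibria are due to Rosen (1965). Other formulations treat interzonal matching (Xu et al., 2021), pooling (Chen and Di, 2022), and forward-looking drivers with exogenous passenger arrivals (Gao et al., 2026). We know of no earlier condition for positive ridership in the MAGE-CW model.

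### 2.2. Equilibria under Rationing

Self-confirming absence of trade is familiar in economies with quantity rationing. There, van der Laan (1980) obtained equilibria with at least one unrationed market. Herings and Drèze (1998) and Citanna et al. (2001) obtained continua of equilibria that reach down to approximately no trade. We borrow the idea of excluding the trivial solution by a normalization. The additional difficulty here is that vehicles must balance at every location. This leads to a condition on cycles of best bids, reminiscent of top trading cycles (Shapley and Scarf, 1974). We test it by greedy deletion, as in Matula and Beck (1983).

## 3. Problem Statement

### 3.1. Modeling Foundations

Companies dispatch vehicles from drop-off nodes to new requests so as to maximize profit. Travelers choose between solo driving and the available rides. Solo, loaded and empty vehicles all contribute to congestion.

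### 3.2. Notation

**Sets.** Let $\mathcal W$ be the finite set of origin-destination (OD) pairs $ij$, with demands $D_{ij}>0$. A *fleet* $m=(k,x)$ consists of a company $k$ and a type $x\in\{\mathrm{AV},\mathrm{HV}\}$. There are finitely many fleets. Fleet $m$ serves a nonempty set $\mathcal W^m\subseteq\mathcal W$, with origins $\mathcal O^m$ and destinations $\mathcal D^m$.

A *trip class* $r$ is a solo trip $(\mathrm{SV},ij)$, a loaded trip $(m,ij)$, or an empty trip $(m,s,i)$ with $s\in\mathcal D^m$ and $i\in\mathcal O^m$. It has a finite nonempty path set $\mathcal P_r$.

**Model parameters.** The following are positive:

- the fare coefficients $F^m_{ij},\alpha^m_1,\alpha^m_2$;
- the operating coefficients $\beta^m_1,\beta^m_2,\beta^m_3$;
- the traveler coefficients $\gamma^m_1,\gamma^m_2,\alpha^{\rm SV}_1,\alpha^{\rm SV}_2$.

The length of the free-flow quickest path from $i$ to $j$ is $d^0_{ij}\ge0$. Each class has a relaxation factor $\mu_r\ge1$, equal to $1$ except for loaded AVs and empty HVs. Company $k$ has $N^k\ge0$ vehicles, and the allowed AV fraction is $\mu^{\rm cap}\ge0$. We say *capacities are positive* if $\mu^{\rm cap}$ and all $N^k$ are positive.

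**Model variables.** A *state* is a nonnegative tuple $(z,D,\theta,h,t)$. It consists of dispatch rates $z^m_{s,ij}$ from node $s$ to pair $ij$, modal demands $D^m_{ij}$ and $D^{\rm SV}_{ij}$, pickup shares $\theta^m_{s,ij}\le1$, path flows $h_{r,p}$, and travel times $t_r$.

**Assumption (H).** The path costs are continuous, with $C_p(h)\ge C_p(0)\ge0$. Each waiting time $w^m_{ij}$ is a continuous nonnegative function of the state.

Put $t^0_{ij}=\min_pC_p(0)$, over the paths from $i$ to $j$. We do not impose the weak positivity conditions (1)–(3) of Hou et al. Those conditions exclude, for example, a zero-time pickup at the node of the previous drop-off.

## 4. Mathematical Formulation

**The company module.** The fare, busy time and net cost of a dispatch are

$$
G^m_{ij}=F^m_{ij}+\alpha^m_1(t^m_{ij}-t^0_{ij})+\alpha^m_2d^0_{ij},\qquad \tau^m_{s,ij}=t^m_{s,i}+t^m_{ij},
$$

$$
c^m_{s,ij}=\beta^m_1\tau^m_{s,ij}+\beta^m_2(d^0_{si}+d^0_{ij})-\beta^m_3t^m_{s,i}-G^m_{ij}.
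$$

Let $T^m=\sum_{s,ij}\tau^m_{s,ij}z^m_{s,ij}$, taken to be zero for an absent fleet. Given $D$ and $t$, company $k$ minimizes $\sum c^m_{s,ij}z^m_{s,ij}$ over its own $z\ge0$, subject to

$$
\sum_{ij\in\mathcal W^m}z^m_{s,ij}=\sum_{i:\,is\in\mathcal W^m}D^m_{is}\qquad(s\in\mathcal D^m),\tag{1}
$$

$$
\sum_{s\in\mathcal D^m}z^m_{s,ij}\ge D^m_{ij}\qquad(ij\in\mathcal W^m),\tag{2}
$$

$$
T^{k,\rm AV}\le\mu^{\rm cap}N^k,\qquad T^{k,\rm AV}+T^{k,\rm HV}\le N^k.\tag{3}
$$

Summing (1) over $s$ shows that (2) holds with equality. This form of the constraints is that of Hou et al. (2025, Lemma 4).

The *volume* of fleet $m$ is $Q^m=\sum_{ij}D^m_{ij}$. The fleet has *spare capacity* if every inequality of (3) containing $T^m$ is strict.

**The traveler choice module.** The disutilities are

$$
V^m_{ij}=G^m_{ij}+\gamma^m_1t^m_{ij}+\gamma^m_2w^m_{ij},\qquad V^{\rm SV}_{ij}=\alpha^{\rm SV}_1t^{\rm SV}_{ij}+\alpha^{\rm SV}_2d^0_{ij}.
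$$

Taking these and $z$ as given, travelers minimize total disutility over $D\ge0$, subject to (2) and

$$
D^{\rm SV}_{ij}+\sum_mD^m_{ij}=D_{ij}.\tag{4}
$$

**The customer waiting time module.** The pickup shares, on which waiting times may depend, satisfy

$$
\theta^m_{s,ij}\sum_{s'}z^m_{s',ij}=z^m_{s,ij}.\tag{5}
$$

**The traffic congestion module.** Let $f_r$ equal $D^{\rm SV}_{ij}$, $D^m_{ij}$ or $\sum_jz^m_{s,ij}$ for a solo, loaded or empty class, respectively. Then

$$
\sum_{p\in\mathcal P_r}h_{r,p}=f_r,\qquad 0\le h_{r,p}\perp\mu_rC_p(h)-t_r\ge0.\tag{6}
$$

## 5. Existence of Equilibria with Riders

**Definition 1.** A state is *feasible* if it satisfies (1)–(6). A feasible state is *all-solo* if $z=0$, and otherwise it *has riders*. It is a *MAGE-CW equilibrium* if $z$ and $D$ solve the company and traveler problems.

For $\rho>0$, a feasible state is a *$\rho$-normalized equilibrium* if there are multipliers $\phi,\lambda,\sigma,\nu\ge0$, with $\nu$ complementary to (3), such that

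$$
0\le z^m_{s,ij}\perp c^m_{s,ij}+\phi^m_s-\lambda^m_{ij}+\tau^m_{s,ij}\nu^m\ge0,\tag{7a}
$$

$$
0\le D^m_{ij}\perp V^m_{ij}+\rho\lambda^m_{ij}-\sigma_{ij}\ge0,\tag{7b}
$$

$$
0\le D^{\rm SV}_{ij}\perp V^{\rm SV}_{ij}-\sigma_{ij}\ge0.\tag{7c}
$$

Here $\nu^m$ sums the multipliers of the inequalities containing $T^m$. A $1$-normalized equilibrium is called *variational*.

A state is *regular* if $t_r=\mu_r\min_{p\in\mathcal P_r}C_p(h)$ for every $r$, and $\sum_s\theta^m_{s,ij}=1$ for every $m$ and $ij\in\mathcal W^m$.

Normalized equilibria are MAGE-CW equilibria by linear programming duality. For $\rho=1$, the conditions are the system $(\mathrm{NCP})_{\rm main}$ of Hou et al., written with the equalities derived in their Lemmas 3 and 4. Regularity is an extra requirement only on unused trips. We call $\phi^m_s$ the *vehicle price* at $s$.

**First step: trivial solutions and price floors.** The VI of Hou et al. is posed on a product of the following sets:

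- the polytope of $(z,D)\ge0$ satisfying (1), (2) and (4);
- boxes $0\le h\le\bar h$ and $0\le t\le\bar t$, with $\bar h$ above the demands and $\bar t$ above the scaled path costs;
- a box for $\theta$ and an orthant for $\nu$.

The components of its map for $z,D,h,t,\nu$ are, respectively, $c+\tau\nu^m$, the disutilities, $\mu_rC_p-t_r$, $\sum_ph_{r,p}-f_r$, and the slacks in (3).

**Proposition 2.** (A) Every all-solo state is a $\rho$-normalized equilibrium for every $\rho>0$.

(B) There is an instance satisfying the hypotheses of Hou et al. (2025, Theorem 5) in which every MAGE-CW equilibrium is all-solo, while no solution of their VI has a solo driver.

*Proof.* (A) Take $\nu=0$ and $\sigma=V^{\rm SV}$, together with

$$
\lambda^m_{ij}=(V^{\rm SV}_{ij}-V^m_{ij})^+/\rho,\qquad \phi^m_s=\max_{ij}(\lambda^m_{ij}-c^m_{s,ij})^+.
$$

(B) Join two nodes in both directions by arcs of time and length $1$. Let the only demand be $D_{12}=1$, served by both fleets of one company. Set $w\equiv0$, $F=N=10$ and $\alpha_1^{\rm SV}=\alpha_2^{\rm SV}=4$, and set all other parameters to $1$. Then

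$$
c^m=-8,\qquad V^m=10+2t^m_{12},\qquad V^{\rm SV}=4+4t^{\rm SV}.
$$

In a feasible state $t^{\rm SV}\le1$. Hence $V^{\rm SV}<V^m$, and optimal travelers do not ride.

Now take a solution of the VI. If $t_r>1$, then $h_r=\bar h>f_r$, which forces $t_r=0$. So all $t_r\le1$, the capacities are slack, and $\nu=0$.

Suppose $D^{\rm SV}>0$. Then $t^{\rm SV}=1$, since $t^{\rm SV}<1$ would force $h^{\rm SV}=0$ and hence $t^{\rm SV}=\bar t>1$. Decreasing $D^{\rm SV}$ while increasing $D^m$ and $z^m$ equally is a feasible direction. Its inner product with the VI map is $c^m+V^m-V^{\rm SV}\le-4$, a contradiction. ∎

The equivalence in their Theorem 5(A) thus fails. Their VI treats (1) as a constraint on travelers too, which adds a term $-\phi^m_j$ to (7b).

Part (A) of Proposition 2 works because vehicle prices can be arbitrarily high, so we seek equilibria with low prices. At any state, define the *bid* of pair $ij$ for a vehicle at $s$ by

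$$
b^m_{s,ij}=u^m_{ij}-c^m_{s,ij},\qquad u^m_{ij}=(V^{\rm SV}_{ij}-V^m_{ij})/\rho .
$$

A *region* of fleet $m$ is a nonempty set $S\subseteq\mathcal D^m$. Its *price floors* and its *margin* are

$$
L^m_s(S)=\max\Big\{0,\ \max_{ij}\,(-c^m_{s,ij}),\ \max_{ij:\,j\notin S}b^m_{s,ij}\Big\},\tag{8}
$$

$$
\Delta^m(S)=\min_{s\in S}\Big[\max_{ij:\,j\in S}b^m_{s,ij}-L^m_s(S)\Big].\tag{9}
$$

The maxima run over $\mathcal W^m$, and an empty maximum is omitted. A positive margin says that, at every node of $S$, the best bid keeps the vehicle in $S$ and exceeds the floor.

**Lemma 3.** In a $\rho$-normalized equilibrium, let fleet $m$ have spare capacity and $Q^m>0$. Suppose $D^{\rm SV}_{ij}>0$ for each $ij\in\mathcal W^m$ with $D^m_{ij}=0$. Then $\Delta^m(S)\ge0$, where $S$ is the set of nodes at which $m$ drops off riders.

*Proof.* Since $\nu^m=0$, (7a) gives $\phi^m_s\ge\lambda^m_{ij}-c^m_{s,ij}\ge-c^m_{s,ij}$. If $j\notin S$, then $\sigma_{ij}=V^{\rm SV}_{ij}$, so $\lambda^m_{ij}\ge u^m_{ij}$ and $\phi^m_s\ge b^m_{s,ij}$. Thus $\phi^m_s\ge L^m_s(S)$.

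For $s\in S$, (1) gives a pair with $z^m_{s,ij}>0$. Then $D^m_{ij}>0$, so $j\in S$, and (7b)–(7c) give $\lambda^m_{ij}\le u^m_{ij}$. Hence $b^m_{s,ij}\ge\lambda^m_{ij}-c^m_{s,ij}=\phi^m_s\ge L^m_s(S)$. ∎

**Second step: a VI on a compact set.** Fix quotas $q^m\ge0$, regions $S^m$, and $\rho\ge0$. We allow $\rho=0$ only when every $S^m=\mathcal D^m$, in which case (8) does not involve $\rho$.

A *limit* $\ell$ is a quota constraint $Q^m\le q^m$ or an inequality of (3). Let $g_\ell$ be its slack and $M_\ell$ the set of fleets occurring in it.

The first three groups of variables range over simplices:

- for each $ij$, modal demands satisfying (4), with $D^m_{ij}=0$ if $j\notin S^m$;
- for each $m$ and $ij\in\mathcal W^m$, a probability vector $\theta^m_{\cdot,ij}$ supported in $S^m$;
- for each $r$, a probability vector $\pi_r$ on $\mathcal P_r$.

They generate a regular state through

$$
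z^m_{s,ij}=\theta^m_{s,ij}D^m_{ij},\qquad h_{r,p}=\pi_{r,p}f_r,\qquad t_r=\mu_r\min_{p\in\mathcal P_r}C_p(h).\tag{10}
$$

The generated states form a compact set. Choose $B$ so that, on this set and for all indices,

$$
B>|V^{\rm SV}_{ij}-V^m_{ij}|,\qquad B>2\,|L^m_s(S^m)+c^m_{s,ij}|.\tag{11}
$$

The remaining variables are $y^m_s\in[0,B]$ for $s\in S^m$, and $a_\ell\in[0,B]$ for each limit. Let $Y$ be the product of all these simplices and intervals. Define

$$
\hat\phi^m_s=L^m_s(S^m)+y^m_s-\min_{s'\in S^m}y^m_{s'},\qquad
\hat\lambda^m_{ij}=\min_{s\in S^m}(\hat\phi^m_s+c^m_{s,ij}),\qquad
A^m=\sum_{\ell:\,m\in M_\ell}a_\ell .
$$

By (8), $\hat\phi\ge0$ and $\hat\lambda\ge0$. The variables $y$ set relative prices so as to balance vehicles, while the variables $a$ raise a fleet's overall price level so as to enforce its limits. Define the continuous map $\Phi$ on $Y$ as follows.

| Variable | Component of $\Phi$ |
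|---|---|
| $D^{\rm SV}_{ij}$ | $V^{\rm SV}_{ij}$ |
| $D^m_{ij}$, $j\in S^m$ | $V^m_{ij}+\rho\hat\lambda^m_{ij}+A^m$ |
| $\theta^m_{s,ij}$, $s\in S^m$ | $\hat\phi^m_s+c^m_{s,ij}$ |
| $\pi_{r,p}$ | $C_p(h)$ |
| $y^m_s$ | $\eta^m_s:=\sum_iD^m_{is}-\sum_{ij}z^m_{s,ij}$ |
| $a_\ell$ | $g_\ell$ |

The problem $\mathrm{VI}(\Phi,Y)$ asks for $\omega\in Y$ with $\Phi(\omega)^\top(\omega'-\omega)\ge0$ for all $\omega'\in Y$. Since $Y$ is a product, every solution has two properties:

**(P1)** Each simplex block is supported on the coordinates where its component of $\Phi$ is least.

**(P2)** An interval variable equals $0$ if its component is positive, and equals $B$ if it is negative.

For fixed $\rho>0$, call fleet $m$ *viable* if some region $S$ has $\Delta^m(S)>0$ at every regular all-solo state. Such an $S$ is a *witness*. Call $m$ *excluded* if every region has a negative margin at every regular all-solo state.

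**Theorem 4.** Assume (H).

(A) For any $\rho>0$, quotas $q^m\ge0$ and regions $S^m$, there is a regular $\rho$-normalized equilibrium with $\nu=0$ in which each fleet $m$ serves only trips ending in $S^m$ and has $Q^m\le q^m$. If $m$ has spare capacity and $Q^m<q^m$, then

$$
\phi^m_s=L^m_s(S^m)\quad\text{for some }s\in S^m.\tag{12}
$$

If in addition $\Delta^m(S^m)>0$ at this equilibrium, then some pair in $\mathcal W^m$ has no solo drivers.

(B) There is a regular MAGE-CW equilibrium with the following property. Whenever fleet $m$ has spare capacity and $ij\in\mathcal W^m$, every mode in use on $ij$ has disutility at most $V^m_{ij}$.

(C) Let $\rho>0$ and let capacities be positive. There is $\varepsilon>0$ such that:

1. every vector $(q^m)$ with $q^m\in[0,\varepsilon]$ for viable fleets and $q^m=0$ for the others is the volume vector of a regular $\rho$-normalized equilibrium;
2. in every regular $\rho$-normalized equilibrium with all volumes at most $\varepsilon$, the excluded fleets have volume zero.

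The proof rests on the next proposition. Both are proved in the Appendix.

**Proposition 5.** Under (H), $\mathrm{VI}(\Phi,Y)$ has a solution. Every solution generates a regular feasible state with $Q^m\le q^m$ for all $m$. Moreover, $A^m=0$ whenever $m$ has spare capacity and $Q^m<q^m$.

**Remark (ridership).** With $\rho=1$, part (A) gives the variational equilibrium sought by Hou et al. under weaker hypotheses. For positive capacities, the theorem also gives the following.

- Suppose some fleet is viable. Give it a witness region and take all quotas above the total demand. The equilibrium in (A) then has riders, since an all-solo state would contradict the last sentence of (A).
- The equilibrium in (B) has riders if every regular all-solo state has some $V^m_{ij}<V^{\rm SV}_{ij}$.
- Volumes are linear in the state. By (C), the set of variational equilibria therefore has Hausdorff dimension at least the number of viable fleets.

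**Remark (sharpness and scope).** Suppose all regular all-solo states have the same travel and waiting times. Then $m$ is viable if $\max_S\Delta^m(S)>0$ there, and excluded if this number is negative. Without this uniqueness, for instance when waiting at zero volume depends on $\theta$, more fleets may be neither.

A fleet is viable, with $S=\mathcal D^m$, if at every regular all-solo state all its $u^m_{ij}$ are positive and each $s$ has a dispatch with $c^m_{s,ij}\le0$. By contrast, the capped M/M/1 waiting time of Hou et al. always sits at its cap, as they observe. This gives $V^m_{ij}\ge V^{\rm SV}_{ij}$, so no fleet is viable under that particular waiting function.

## 6. Case Study: Constant Travel and Waiting Times

Call an instance *uncongested* if its path costs and waiting times are constant, and (3) is strict at every state satisfying the other feasibility conditions. For complexity statements, the parameters and the times $\mu_r\min_pC_p$ are given as rational numbers.

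The next lemma shows that these instances realize arbitrary small integer bids. Let $E$ be a finite set, let $D_e>0$ be rational for $e\in E$, and let $b^{\rm AV},b^{\rm HV}\in\{-1,0,1,2\}^{E\times E}$. Given $v\in\mathbb R^E_+$, the *net bid* of arc $(e,e')$ for fleet $m$ is $b^m_{ee'}-v_{e'}$. The arc is *admissible* for $m$ if its net bid is nonnegative and maximal among the arcs leaving $e$.

**Lemma 6.** From these data one can construct, in polynomial time, an uncongested instance with one company, two fleets, and OD pairs indexed by $E$, with the following property. Nonnegative dispatch rates $z^m_{ee'}$ belong to a regular variational equilibrium if and only if each $z^m$ is a circulation on $E$ and there is $v\in[0,21]^E$ such that:

(i) the total flow through $e$ is at most $D_e$, with equality if $v_e>0$;

(ii) each fleet uses only arcs admissible for it.

*Proof.* Give each $e$ its own origin and destination, joined by an arc of time and length $1$. Join the destination of $e$ to the origin of $e'$ by an arc with

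$$
\text{length }d=3-b^{\rm AV}_{ee'},\qquad \text{time }t=(9+b^{\rm AV}_{ee'}-b^{\rm HV}_{ee'})/6\in[1,2].
$$

This arc is the quickest pickup path, since any other has at least three arcs.

Both fleets serve all pairs. Set $\beta^{\rm HV}_1=7$, $\alpha^{\rm SV}_2=20$, $w^{\rm AV}=15$, $w^{\rm HV}=0$ and $N=1+3\sum_eD_e$. Set all other parameters to $1$. At regular states, with $\rho=1$,

$$
V^{\rm SV}=21,\qquad u^{\rm AV}=3,\qquad u^{\rm HV}=18,\qquad c^{\rm AV}=d,\qquad c^{\rm HV}=d+6t+6 .
$$

Thus $c^m>0$ and $u^m-c^m=b^m$. Constraints (1) and (2) say that $z^m$ is a circulation with flow $D^m_e$ through $e$.

Given an equilibrium, we have $\nu=0$. Put $v=21-\sigma$. Then (4) and (7c) give (i). By (7a) and (7b), $\phi^m_e\ge b^m_{ee'}-v_{e'}$, with equality on used arcs. Since $\phi\ge0$, (ii) follows.

Conversely, set

$$
\sigma=21-v,\qquad \phi^m_e=\max_{e'}(b^m_{ee'}-v_{e'})^+,\qquad \lambda^m_{e'}=\min_e(\phi^m_e+c^m_{ee'})>0 .
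$$

Then $\phi^m_e+c^m_{ee'}\ge\lambda^m_{e'}\ge u^m-v_{e'}$, with equality throughout on used arcs by (ii). This gives (7a) and (7b), and (i) gives (7c). Shortest-path flows and probability vectors $\theta$ satisfying (5) complete the state. ∎

For example, let $E=\{1,2\}$, with $b_{11}=1$, $b_{12}=2$ and $b_{21}=b_{22}=-1$ for both fleets. No admissible arc leaves $2$, so nobody is served there and $v_2=0$. The loop at $1$ is then outbid. Every regular variational equilibrium is all-solo, although every traveler strictly prefers to ride. The margin in Theorem 4(C) therefore cannot be replaced by travelers' preferences alone. Likewise, the equilibrium in Theorem 4(B) cannot always be taken variational.

**Theorem 7.** Consider uncongested instances.

(A) With one fleet and any $\rho>0$, a regular $\rho$-normalized equilibrium with riders exists if and only if $\Delta(S)\ge0$ for some region $S$, where $\Delta$ is evaluated at any regular state. For rational data this is decidable in polynomial time.

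(B) Deciding whether a regular variational equilibrium with riders exists is NP-complete, even for one company with one AV fleet and one HV fleet.

## 7. Conclusion

Under (H), the MAGE-CW model always has an equilibrium in which only exhausted capacity denies a preferred ride. With positive capacities and a viable fleet, its variational equilibria include a continuum of ridership levels starting at zero. Market shares computed from the NCP then depend on which solution is returned. Condition (12) offers a selection rule that can always be met. Unless P = NP, no polynomial-time test for ridership covers all two-fleet instances.

## Appendix

### A1. Proof of Theorem 4

Take a solution of $\mathrm{VI}(\Phi,Y)$. By Proposition 5, its state is regular and feasible and respects the quotas. Extend the prices to $s\notin S^m$ by $\hat\phi^m_s=\max_{ij}(\hat\lambda^m_{ij}-c^m_{s,ij})^+$.

If $z^m_{s,ij}>0$, then $\theta^m_{s,ij}>0$, so by (P1) the node $s$ attains the minimum defining $\hat\lambda^m_{ij}$. Hence, for all $s\in\mathcal D^m$ and $ij\in\mathcal W^m$,

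$$
0\le z^m_{s,ij}\perp c^m_{s,ij}+\hat\phi^m_s-\hat\lambda^m_{ij}\ge0.\tag{13}
$$

Let $\sigma_{ij}$ be the least component of $\Phi$ in the demand block of $ij$. Regularity and (H) give $t^m_{ij}\ge t^0_{ij}$, so all disutilities are nonnegative. Thus $0\le\sigma_{ij}\le V^{\rm SV}_{ij}$.

**(A)** Set

$$
\phi^m_s=\hat\phi^m_s+A^m/\rho,\qquad \lambda^m_{ij}=\hat\lambda^m_{ij}+A^m/\rho,\qquad \nu=0 .
$$

These multipliers are nonnegative, and (13) gives (7a). Property (P1) gives (7c), and gives (7b) for $j\in S^m$.

If $j\notin S^m$, then $D^m_{ij}=0$, and (8) gives $\hat\phi^m_s+c^m_{s,ij}\ge u^m_{ij}$ for all $s\in S^m$. Therefore $\lambda^m_{ij}\ge u^m_{ij}$, and

$$
V^m_{ij}+\rho\lambda^m_{ij}\ge V^{\rm SV}_{ij}\ge\sigma_{ij}.
$$

So (7b) holds here as well, and the state is a $\rho$-normalized equilibrium.

Let $m$ have spare capacity and $Q^m<q^m$. Then $A^m=0$, and any $s\in S^m$ minimizing $y^m_s$ satisfies (12). By (9), some pair $ij$ has $b^m_{s,ij}\ge L^m_s(S^m)+\Delta^m(S^m)$. Using (7b), (7a) and (12),

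$$
\sigma_{ij}\le V^m_{ij}+\rho\big(L^m_s(S^m)+c^m_{s,ij}\big)\le V^{\rm SV}_{ij}-\rho\,\Delta^m(S^m).
$$

If the margin is positive, (7c) forces $D^{\rm SV}_{ij}=0$.

**(B)** Use $\rho=0$, $S^m=\mathcal D^m$, and quotas above $\sum_{ij}D_{ij}$.

Any dispatch $z'$ feasible for a company satisfies (1) and (2) with equality. It therefore has the same row and column sums as $z$. By (13), summing over that company's variables,

$$
\sum c\,z'\ge\sum(\hat\lambda-\hat\phi)z'=\sum(\hat\lambda-\hat\phi)z=\sum c\,z .
$$

So every company is optimal.

By (2), travelers can only lower the demands $D^m_{ij}$ in favor of solo driving. If $D^m_{ij}>0$, then (P1) gives $V^m_{ij}\le V^m_{ij}+A^m=\sigma_{ij}\le V^{\rm SV}_{ij}$. No such change reduces disutility, so the state is a MAGE-CW equilibrium.

Finally, every mode in use on $ij$ has disutility at most $\sigma_{ij}$. If $m$ has spare capacity, then $A^m=0$ and $\sigma_{ij}\le V^m_{ij}$.

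**(C)** Fix a witness $S^m$ for each viable fleet and any region for each other fleet. The set $\Xi$ of regular feasible states is closed and bounded. Let $U\subseteq\Xi$ consist of the states at which:

- all $D^{\rm SV}_{ij}$ are positive and all inequalities in (3) are strict;
- $\Delta^m(S^m)>0$ for every viable $m$;
- $\Delta^m(S)<0$ for every excluded $m$ and every region $S$.

The margins are continuous, so $U$ is relatively open. It contains every regular all-solo state. Hence $\max_mQ^m$ is positive on the compact set $\Xi\setminus U$. Choose $\varepsilon>0$ below its minimum there, or arbitrarily if that set is empty. Every state of $\Xi$ with all volumes at most $\varepsilon$ then lies in $U$.

For statement 1, apply (A) with quotas $q$. The resulting equilibrium lies in $U$. If a viable fleet had $Q^m<q^m$, then by (A) some pair would have no solo drivers, which is impossible in $U$. The other fleets have $Q^m=q^m=0$.

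For statement 2, the given equilibrium lies in $U$. If an excluded fleet had positive volume, Lemma 3 would give it a region of nonnegative margin. This is also impossible in $U$. ∎

### A2. Proof of Proposition 5

A VI with a continuous map on a nonempty compact convex subset of Euclidean space has a solution (Hartman and Stampacchia, 1966). This applies to $(\Phi,Y)$.

Take any solution. By construction, its state is regular and satisfies (4), (5), and (2) with equality. By (P1), each $\pi_r$ is supported on least-cost paths, which gives (6). It remains to check (1) and the limits.

*Vehicle balance.* Fix $m$. For $s\notin S^m$, both sides of (1) vanish. Also $\sum_{s\in S^m}\eta^m_s=Q^m-Q^m=0$. So if (1) fails, there are $s,s'\in S^m$ with $\eta^m_s<0<\eta^m_{s'}$. By (P2), $y^m_s=B$ and $y^m_{s'}=0$. For every $ij\in\mathcal W^m$, (11) now gives

$$
(\hat\phi^m_s+c^m_{s,ij})-(\hat\phi^m_{s'}+c^m_{s',ij})
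=B+\big(L^m_s(S^m)+c^m_{s,ij}\big)-\big(L^m_{s'}(S^m)+c^m_{s',ij}\big)>0 .
$$

By (P1), $\theta^m_{s,ij}=0$ for every $ij$. No vehicle leaves $s$, so $\eta^m_s\ge0$, a contradiction.

*Limits.* Suppose $g_\ell<0$. Then $a_\ell=B$ by (P2). For each $m\in M_\ell$, (11) and $\hat\lambda\ge0$ give

$$
V^m_{ij}+\rho\hat\lambda^m_{ij}+A^m>V^{\rm SV}_{ij}\qquad\text{for all } ij\in\mathcal W^m .
$$

By (P1), these fleets have $Q^m=T^m=0$. Then $g_\ell$ equals $q^m$, $N^k$ or $\mu^{\rm cap}N^k$, each of which is nonnegative. This contradiction proves (3) and the quota constraints.

Finally, if every limit containing $m$ has positive slack, (P2) gives $A^m=0$. ∎

### A3. Proof of Theorem 7

**(A)** With one fleet, every pair that it does not serve has solo drivers. Necessity is therefore Lemma 3.

Conversely, let $\Delta(S)\ge0$. For each $s\in S$, choose a pair $e(s)$ whose bid at $s$ is highest among the pairs ending in $S$. By (8), this bid is at least $0$, at least every $-c_{s,ij}$, and at least every $b_{s,ij}$. Hence

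$$
u_{e(s)}\ge0,\qquad b_{s,e(s)}=\max_{ij}(u_{ij}^+-c_{s,ij})^+ .
$$

The map sending $s$ to the destination of $e(s)$ has a cycle in $S$. Send a flow of $\min_{ij}D_{ij}$ around it, and let everybody else drive. Complete this to a regular feasible state. Then (7a)–(7c) hold with

$$
\nu=0,\qquad \sigma=V^{\rm SV},\qquad \lambda=u^+,\qquad \phi_s=\max_{ij}(u^+_{ij}-c_{s,ij})^+.
$$

For the algorithm, let $\delta_s(S)$ be the bracket in (9). It is nondecreasing in $S$. Start with all destinations and repeatedly delete a node $s\in S$ with $\delta_s(S)<0$. By monotonicity, no node of a region with nonnegative margin is ever deleted. The process thus stops at a nonempty set exactly when such a region exists.

**(B)** *Membership in NP.* At regular states the times are fixed, and in equilibrium $\nu=0$. Guess which side of each complementarity in (7a)–(7c) vanishes. Then maximize total volume by linear programming, subject to (1), (2), (4) and the resulting linear conditions. Any solution extends to a regular state.

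*Construction.* We reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete (Cook, 1971). Given $n$ variables and $J\ge1$ clauses, we apply Lemma 6. Let $E$ consist of

$$
\mathsf A,\ \mathsf H,\qquad \mathsf X_i,\mathsf P_i\ (0\le i\le n),\qquad \mathsf T_i,\mathsf F_i\ (1\le i\le n),\qquad \mathsf C_j\ (1\le j\le J).
$$

The demand is $1$ at each $\mathsf C_j$, is $J$ at each $\mathsf P_i$ and $\mathsf F_i$, and is $(2n+1)J$ elsewhere. All bids are $-1$ except the following.

| Fleet | Bid | Arcs |
|---|---|---|
| AV | 0 | $\mathsf A\to\mathsf X_i$, $\ \mathsf P_i\to\mathsf A$, $\ \mathsf F_i\to\mathsf A$ |
| AV | 1 | $\mathsf A\to\mathsf C_j$ |
| AV | 2 | $\mathsf X_i\to\mathsf P_i$, $\ \mathsf X_i\to\mathsf F_i$ |
| HV | 0 | $\mathsf H\to\mathsf T_i$, $\ \mathsf H\to\mathsf F_i$, $\ \mathsf C_j\to\mathsf H$ |
| HV | 1 | $\mathsf H\to\mathsf P_0$ |
| HV | 1 | $\mathsf T_i\to\mathsf C_j$ if variable $i$ occurs unnegated in clause $j$ |
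| HV | 1 | $\mathsf F_i\to\mathsf C_j$ if variable $i$ occurs negated in clause $j$ |
| HV | 2 | $\mathsf T_i\to\mathsf P_i$ |

*A satisfying assignment gives riders.* Put $v=2$ at $\mathsf P_0$, and at $\mathsf P_i$ and $\mathsf F_i$ for each true variable $i$. Put $v=1$ at the clauses and $v=0$ elsewhere.

For each $e$ with $v_e=2$, send $J$ units of AV flow around $\mathsf A\to\mathsf X_i\to e\to\mathsf A$, where $i$ is the index of $e$. For each clause $j$, choose a satisfied literal, with variable $i$. Send one unit of HV flow around $\mathsf H\to\mathsf T_i\to\mathsf C_j\to\mathsf H$ if $i$ is true, and around $\mathsf H\to\mathsf F_i\to\mathsf C_j\to\mathsf H$ if $i$ is false.

No demand is exceeded, and every element with $v>0$ is saturated. Every used arc has net bid $0$. No fleet has a positive net bid out of an element that it visits. So (i) and (ii) of Lemma 6 hold.

*Riders give a satisfying assignment.* Take $z\ne0$ and $v$ as in Lemma 6. Arcs of bid $-1$ are never used. By flow conservation, AVs therefore never visit any $\mathsf C_j$, and HVs never visit any $\mathsf P_i$.

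We first show that the AV flow is nonzero. If the HV flow is nonzero, it uses an arc $\mathsf H\to\mathsf T_i$ or $\mathsf H\to\mathsf F_i$, whose net bid is at most $0$. Comparison with $\mathsf H\to\mathsf P_0$ gives $v_{\mathsf P_0}\ge1$. So $\mathsf P_0$ is saturated, necessarily by AVs. If instead the HV flow is zero, the AV flow is nonzero because $z\ne0$.

Every cycle of the AV flow uses an arc $\mathsf A\to\mathsf X_i$. Comparison with $\mathsf A\to\mathsf C_j$ gives $v_{\mathsf C_j}\ge1$ for all $j$. Every clause is therefore saturated by HVs.

Declare variable $i$ true when $v_{\mathsf P_i}>0$, and consider a used HV arc into $\mathsf C_j$.

- Suppose it comes from $\mathsf T_i$. Then $1-v_{\mathsf C_j}\ge2-v_{\mathsf P_i}$, so $v_{\mathsf P_i}>0$ and variable $i$ is true.
- Suppose it comes from $\mathsf F_i$. Then HVs use $\mathsf H\to\mathsf F_i$, so $v_{\mathsf F_i}=0$. If $v_{\mathsf P_i}>0$, AVs would have to use $\mathsf X_i\to\mathsf P_i$. The net bid of that arc would be below the net bid $2$ of $\mathsf X_i\to\mathsf F_i$, contradicting (ii). So variable $i$ is false.

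In both cases clause $j$ is satisfied. ∎
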